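\documentclass{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbR}{\mathbb R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Unconstrained Inverse Linear Quadratic Gaussian Games: A Short Proof of Transferability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the transferability theorem of Ren and Kamgarpour for unconstrained finite-horizon linear quadratic Gaussian games. The theorem concerns identified costs that reproduce an expert's feedback Nash equilibrium, in games with bounded parameters and nonsingular Riccati stage equations. It states that sufficiently small errors $\epsilon$ in these costs and in the dynamics lead to a performance gap of $\cO(\epsilon)$, with a constant exponential in the square of the horizon. Our proof needs no perturbation analysis of the coupled Riccati recursion. It uses one Lipschitz estimate, obtained by counting terms in a polynomial, and back substitution in the equilibrium conditions. The resulting bound is two-sided and explicit. Two examples show that, under our assumptions, the constant must depend on the conditioning of the stage equations and that the quadratic order of the exponent cannot be lowered.
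\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{nverse} optimal control asks which costs explain an observed controller \cite{Kalman1964}. The answer is rarely unique, and two costs that explain the same behaviour on one system may prescribe different behaviour on another. Before a learned cost is reused, one therefore wants to know how far its performance on the new system can be from that of the true cost. This property is called transferability; see \cite{Schlaginhaufen2024} for its study in inverse reinforcement learning. We consider it for linear quadratic Gaussian (LQG) games with $N$ players and horizon $T$.

For a single agent, the sensitivity of linear quadratic control is well understood. Perturbation bounds for the algebraic Riccati equation appear in \cite{Konstantinov1993, Mania2019}. For games, local Lipschitz bounds on the Riccati solution and the gains are known in the infinite-horizon zero-sum case \cite{Wang2026}. In the general-sum case, the effect of regularizing one stage equation has been bounded in terms of the smallest singular value of that equation \cite{Liu2024}.

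Ren and Kamgarpour characterized the costs that generate a given equilibrium of a finite-horizon LQG game \cite{Ren2025}. They then showed that, without constraints, these costs transfer to nearby dynamics with a gap of
\begin{equation}\label{eq:source}
\cO\big(\epsilon\,T^6(N\xi^2)^{\cO(T^2)}\big),
\end{equation}
where $\epsilon$ bounds the errors and $\xi$ bounds the parameters \cite[Theorem~1]{Ren2026}. Theirs is the only proof of this result that we know. It treats cost errors and dynamics errors separately. For each, it perturbs a matrix inverse and unrolls two coupled recursions for the errors in the Riccati parameters. It then estimates the errors in the mean states, the inputs and the covariances.

We work instead with arbitrary policies, which need not be equilibria. The cost of a policy and its residual in the equilibrium conditions are then polynomials, and a single count of their terms shows that both are Lipschitz. The residual at time $t$ is affine in the gain at time $t$ and does not involve earlier gains. Hence two equilibria can be compared by back substitution, as in a triangular linear system.

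Several ingredients are borrowed. Comparing both transferred policies with the expert policy is the idea of \cite[Proposition~2]{Ren2026}. The residual is the matrix that appears in policy gradient formulas for linear quadratic control \cite{Fazel2018} and games \cite{Hambly2023}, and those works also study the cost as a function of an arbitrary policy. Appending a constant to the state, and bounding an error by a residual, are textbook devices.

This paper makes two contributions.
\begin{itemize}
\item We give a short, self-contained proof of \eqref{eq:source} with an explicit constant (Theorem~\ref{thm:main}). As in \cite{Ren2026}, the stage equations are nonsingular and the parameters are bounded. The error $\epsilon$ must be small, unless the parameter bound is also assumed for the perturbed games and their equilibria.
\item We show that, under these assumptions, neither the dependence on the conditioning of the stage equations nor the order $T^2$ of the exponent can be avoided (Section~\ref{sec:cases}). The proof of the theorem does not use these examples.
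\end{itemize}

\textit{Notations:} We write $[a]=\{1,\dots,a\}$ and $[a]^-=\{0,\dots,a-1\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The squared norm of a block matrix is at most the sum of the squared norms of its blocks. The coordinate vectors are $e_1,e_2,\dots$.

\section{Inverse LQG game in the unconstrained setting}\label{sec:setting}

The state $x_t\in\bbR^{n_x}$ is driven by the inputs $u_t^i\in\bbR^{n_u}$ through
\[
x_{t+1}=A_tx_t+\sum_{i=1}^N B_t^iu_t^i+w_t,\qquad t\in[T]^-,
\]
where $x_0\sim\cN(\mu_0,\Sigma_0)$ and the $w_t\sim\cN(0,W_t)$ are independent. These distributions are the same in all games that we compare. Player $i$ pays
\[
\cJ^i=\bbE\sum_{t=0}^{T-1}\big(x_{t+1}^\top Q_{t+1}^ix_{t+1}+l_{t+1}^{i\top}x_{t+1}+u_t^{i\top}R_t^iu_t^i\big),
\]
with $Q_t^i\succeq0$ and $R_t^i\succ0$. We collect the cost parameters in $\theta$ and call $g=(A,B,\theta)$ a game.

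Put $z_t=[x_t^\top,\,1]^\top$. An affine policy $u_t^i=-K_t^ix_t-\alpha_t^i$ becomes $u_t^i=-L_t^iz_t$ with $L_t^i=[K_t^i,\ \alpha_t^i]$. We write $K_t,\alpha_t,L_t$ for the matrices stacked over the players, and $L=(L_t)_{t\in[T]^-}$. The data become
\begin{gather*}
\bar A_t=\begin{bmatrix}A_t&0\\0&1\end{bmatrix},\quad
\bar B_t^i=\begin{bmatrix}B_t^i\\0\end{bmatrix},\quad
\bar Q_t^i=\begin{bmatrix}Q_t^i&l_t^i/2\\ l_t^{i\top}/2&0\end{bmatrix},
\end{gather*}
with $\bar B_t=[\bar B_t^1,\dots,\bar B_t^N]$ and $\bar Q_0^i=0$.\footnote{The recursion printed in \cite{Ren2026} corresponds to $l_t^i$ in place of $l_t^i/2$. All estimates in Section~\ref{sec:transfer} hold for either convention.}

For \emph{any} policy $L$, let $F_t=\bar A_t-\bar B_tL_t$, let $P_T^i=\bar Q_T^i$, and define
\begin{align}
P_t^i&=\bar Q_t^i+L_t^{i\top}R_t^iL_t^i+F_t^\top P_{t+1}^iF_t,\label{eq:P}\\
G_t^i&=R_t^iL_t^i-\bar B_t^{i\top}P_{t+1}^iF_t.\label{eq:G}
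\end{align}
Set $V_0=\bbE[z_0z_0^\top]$ and $V_{t+1}=\diag(W_t,0)$. By \eqref{eq:P}, the expectation of $z_t^\top\bar Q_t^iz_t+u_t^{i\top}R_t^iu_t^i$ equals
\[
\bbE[z_t^\top P_t^iz_t]-\bbE[z_{t+1}^\top P_{t+1}^iz_{t+1}]+\tr(P_{t+1}^iV_{t+1}).
\]
Summing over $t$ and adding the terminal cost gives
\begin{equation}\label{eq:J}
\cJ^i(g,L)=\sum_{t=0}^T\tr(P_t^iV_t).
\end{equation}

At time $t$, with the other players' inputs and the later policies fixed, the cost-to-go of player $i$ is strictly convex in $u_t^i$. Its gradient at $u_t=-L_tz_t$ is $-2G_t^iz_t$. Thus $L$ is a feedback Nash equilibrium, or simply an \emph{equilibrium}, exactly when the stacked \emph{residual} $G_t(g,L)$ vanishes for all $t$. These are the usual coupled Riccati equations \cite[Corollary~6.1]{Basar1998}. From \eqref{eq:G},
\begin{equation}\label{eq:affine}
G_t(g,L)=\Phi_tL_t-D_t,
\end{equation}
where $D_t$ has block rows $\bar B_t^{i\top}P_{t+1}^i\bar A_t$ and
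\[
\Phi_t=\diag(R_t^1,\dots,R_t^N)+\big[\bar B_t^{i\top}P_{t+1}^i\bar B_t^j\big]_{i,j\in[N]}.
\]
Both $\Phi_t$ and $D_t$ depend only on $g$ and the later gains $L_{t+1},\dots,L_{T-1}$. At an equilibrium, $\Phi_t$ is the matrix of the same name in \cite{Ren2026}. Its invertibility is the standard condition for uniqueness \cite[Remark~6.5]{Basar1998}.

\section{Transferability of identified costs}\label{sec:transfer}

An expert plays an equilibrium of the game $(A^E,B^E,\theta^E)$. Exact identification returns costs $\theta^{id}$ that explain this policy, and these may be far from $\theta^E$. What is available is an estimate $\widehat\theta^{id}$ of $\theta^{id}$.

\begin{assumption}\label{ass:main}
(i) The two \emph{reference games} $(A^E,B^E,\theta^E)$ and $(A^E,B^E,\theta^{id})$ have a common equilibrium $L^E$, at which all their matrices $\Phi_t$ are invertible.

(ii) For some $\xi>1$, both reference games and $L^E$ satisfy
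\begin{equation}\label{eq:xi}
\begin{gathered}
\|A_t\|,\ \|B_t^i\|,\ \|Q_{t+1}^i\|,\ \|l_{t+1}^i\|,\ \|R_t^i\|\le\xi,\\
\|K_t\|,\ \|\alpha_t\|,\ \|\mu_0\|,\ \|\Sigma_0\|,\ \|W_t\|\le\xi
\end{gathered}
\end{equation}
for all $i\in[N]$ and $t\in[T]^-$.

(iii) Each $Q_{t+1}^i$, $l_{t+1}^i$ and $R_t^i$ in $\widehat\theta^{id}$ is within $\epsilon$, in norm, of its counterpart in $\theta^{id}$.
\end{assumption}

We denote by $\kappa$ the maximum of $1$ and the norms $\|\Phi_t^{-1}\|$ in the two reference games. The target dynamics form the set
\[
\cP=\Big\{(A,B):\max_{t,i}\big\{\|A_t-A_t^E\|,\|B_t^i-B_t^{E,i}\|\big\}\le\epsilon\Big\}.
\]
For $(A,B)\in\cP$, the two \emph{target games} are $g=(A,B,\theta^E)$ and $\widehat g=(A,B,\widehat\theta^{id})$.

\begin{definition}[{\cite[Definition~2]{Ren2026}}]\label{def:transfer}
We call $\widehat\theta^{id}$ \emph{$\nu$-transferable} to $\cP$ when the equilibria $L$ of $g$ and $\widehat L$ of $\widehat g$ satisfy $\cJ^i(g,L)-\cJ^i(g,\widehat L)\le\nu$ for every $(A,B)\in\cP$ and $i\in[N]$.
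\end{definition}

\begin{problem}
Under Assumption~\ref{ass:main}, find an explicit $\nu$ of the order \eqref{eq:source}.
\end{problem}

Section~\ref{sec:policy} compares the equilibria of two nearby games, and Section~\ref{sec:bound} deduces the bound on the cost.

\subsection{Policy perturbation by back substitution}\label{sec:policy}

Set
\[
\rho=2\sqrt N\xi,\qquad M=4\rho^2=16N\xi^2.
\]
The \emph{matrices} of a pair $(g,L)$ are $\bar A_t,\bar B_t,\bar Q_t^i,R_t^i$ and $L_t$. We call the pair \emph{bounded} if they all have norm at most $\rho$. Under \eqref{eq:xi} their norms are at most $\max\{\sqrt3,\sqrt N\}\xi<\rho$, so the pair is bounded with room to spare.

\begin{lemma}\label{lem:count}
Let $(g,L)$ and $(g',L')$ be bounded pairs, and let $t\in[T]^-$. Suppose that their corresponding matrices with time index at least $t$ differ by at most $\delta$ in norm. Then
\begin{equation}\label{eq:LipG}
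\|G_t(g,L)-G_t(g',L')\|\le M^{2(T-t)}\delta.
\end{equation}
If $t=0$, then also, for all $i\in[N]$,
\begin{equation}\label{eq:LipJ}
|\cJ^i(g,L)-\cJ^i(g',L')|\le n_xM^{2T+1}\delta.
\end{equation}
\end{lemma}

\begin{proof}
Put $k=T-t$. Substitute $F_s=\bar A_s-\bar B_sL_s$ and expand \eqref{eq:P} and \eqref{eq:G} into signed sums of products. Every factor is a matrix of the pair with time index at least $t$, or a block of one, possibly transposed. One step of \eqref{eq:P} turns $m$ products into $4m+2$ and increases the maximal number of factors by four. By induction, $P_t^i$ has at most $2\cdot4^k-1$ products of at most $4k+1$ factors. Hence $G_t^i$ has at most $4^k$ products of at most $4k$ factors.

Replacing one factor at a time shows that a product of at most $d$ factors changes by at most $d\rho^{d-1}\delta$ between the two pairs. Since $4k\le4^k$ and $\sqrt N\le\rho$,
\begin{align*}
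\|G_t-G_t'\|&\le\sqrt N\,4^k\,(4k)\rho^{4k-1}\delta\le M^{2k}\delta,\\
\|P_t^i-P_t^{i\prime}\|&\le2\cdot4^k\,(4k+1)\rho^{4k}\delta\le4M^{2k}\delta.
\end{align*}
The first line is \eqref{eq:LipG}. If the hypothesis holds from time $0$, the second line is valid for every $k=0,\dots,T$. In \eqref{eq:J} we have $V_t\succeq0$ and $\tr V_t\le n_x\xi+\xi^2+1\le3n_x\xi^2$. The costs therefore differ by at most $12n_x\xi^2\delta\sum_{k=0}^TM^{2k}\le n_xM^{2T+1}\delta$.
\end{proof}

Lemma~\ref{lem:count} does not require equilibria. This lets us apply it to a policy that mixes the gains of two different equilibria.

\begin{proposition}\label{prop:policy}
Let $L$ and $L'$ be equilibria of games $g$ and $g'$, with both pairs bounded. Suppose that the matrices $\bar A_t,\bar B_t,\bar Q_t^i,R_t^i$ of the two games differ by at most $\delta$, and that $\|\Phi_t^{-1}\|\le\kappa$ at $(g,L)$ for all $t$. Then
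\[
\max_{t}\|L_t'-L_t\|\le\kappa^TM^{T(T+1)}\delta.
\]
\end{proposition}

\begin{proof}
Let $d_T=\delta$ and $d_t=\max\{d_{t+1},\|L_t'-L_t\|\}$. Fix $t$, and let $H$ be the policy $L$ with the single gain $L_t$ replaced by $L_t'$. By \eqref{eq:affine}, and because $G_t(g,L)=0=G_t(g',L')$,
\begin{equation}\label{eq:key}
\Phi_t(L_t'-L_t)=G_t(g,H)-G_t(g',L'),
\end{equation}
where $\Phi_t$ is taken at $(g,L)$. The two pairs on the right are bounded and have the same gain at time $t$. So their matrices with time index at least $t$ differ by at most $d_{t+1}$. Now \eqref{eq:LipG} and $\kappa\ge1$ give
\[
d_t\le\kappa M^{2(T-t)}d_{t+1}.
\]
Iterating from $t=T-1$ to $t=0$ proves the claim.
\end{proof}

\subsection{Transfer to nearby dynamics}\label{sec:bound}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:main} hold. There is an $\epsilon_0>0$, depending only on the reference games and $\xi$, such that the following holds if $\epsilon\le\epsilon_0$. For every $(A,B)\in\cP$, the target games $g$ and $\widehat g$ have unique equilibria $L$ and $\widehat L$, and for all $i\in[N]$,
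\begin{equation}\label{eq:main}
\begin{gathered}
|\cJ^i(g,L)-\cJ^i(g,\widehat L)|\le\nu,\\
\nu=n_x\,\kappa^T(16N\xi^2)^{(T+1)(T+2)}\,\epsilon.
\end{gathered}
\end{equation}
In particular, $\widehat\theta^{id}$ is $\nu$-transferable to $\cP$. For arbitrary $\epsilon$, the bound \eqref{eq:main} holds for any equilibria $L$ and $\widehat L$ such that $(g,L)$ and $(\widehat g,\widehat L)$ satisfy \eqref{eq:xi}.
\end{theorem}

The two cases cover both readings of the uniform bound in \cite{Ren2026}: it may be imposed on the reference games alone, with $\epsilon$ small, or on all the games involved.

\begin{proof}
Suppose first that $(g,L)$ and $(\widehat g,\widehat L)$ are bounded, as they are under \eqref{eq:xi}. The matrices of $g$ are within $2\sqrt N\epsilon$ of those of the first reference game, and the matrices of $\widehat g$ are within $2\sqrt N\epsilon$ of those of the second. Both reference games have the equilibrium $L^E$. Applying Proposition~\ref{prop:policy} at each of them gives
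\begin{align*}
\|L_t-\widehat L_t\|&\le\|L_t-L_t^E\|+\|L_t^E-\widehat L_t\|\\
&\le4\sqrt N\,\kappa^TM^{T(T+1)}\epsilon.
\end{align*}
Since $4\sqrt N\le M$, applying \eqref{eq:LipJ} to $(g,L)$ and $(g,\widehat L)$ yields \eqref{eq:main}.

It remains to check existence, uniqueness and boundedness for small $\epsilon$. By backward induction in \eqref{eq:affine}, each $\Phi_t$ stays invertible near a reference game, and the only solution $L_t=\Phi_t^{-1}D_t$ is a continuous rational function of the data there. The matrices of the reference pairs have norms strictly below $\rho$, so the target pairs are bounded once $\epsilon$ is small enough.
\end{proof}

\begin{remark}\label{rem:compare}
Theorem~\ref{thm:main} gives \cite[Theorem~1]{Ren2026}. With $b=N\xi^2>1$, we have $\nu=n_x\epsilon\,b^{c}$, where
\[
c=(T+1)(T+2)(1+\log_b16)+T\log_b\kappa.
\]
This is \eqref{eq:source} without the factor $T^6$. The exponent remains $\cO(T^2)$ even if $\kappa$ grows like $b^{\cO(T)}$. We have $1+\log_b16\le5$ whenever $N\ge2$ or $\xi^2\ge2$; otherwise this constant depends on $\xi$. The quantities $n_x$ and $\kappa$ are not displayed in \eqref{eq:source}. The proof in \cite{Ren2026} expresses the equilibrium through $\Phi_t^{-1}$ and absorbs the norm of this inverse, like the dimension, into the $\cO$ notation. Section~\ref{sec:kappa} shows that no bound independent of $\kappa$ is possible.
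\end{remark}

\section{Case studies}\label{sec:cases}

We examine a) the role of $\kappa$ and b) the role of the horizon in \eqref{eq:main}. Both examples have $N=n_x=2$, $n_u=1$, $\Sigma_0=W_t=I$ and $\theta^{id}=\theta^E$. The dynamics are not perturbed, so $L=L^E$.

\subsection{Dependence on the conditioning}\label{sec:kappa}

Let $T=1$ and $0<\eta\le1$, and omit time indices. Take $\mu_0=0$, $A=\eta I$, $R^1=R^2=1+\eta$, $l^2=0$ and
\begin{gather*}
B^1=\begin{bmatrix}1\\2\end{bmatrix},\quad
B^2=\begin{bmatrix}2\\1\end{bmatrix},\quad
l^1=\begin{bmatrix}2\\-1\end{bmatrix},\\
Q^1=\begin{bmatrix}4&1\\1&2\end{bmatrix},\quad
Q^2=\begin{bmatrix}2&1\\1&4\end{bmatrix}.
\end{gather*}
Then
\[
\Phi=\begin{bmatrix}17+\eta&17\\17&17+\eta\end{bmatrix},\qquad
K=\eta\,\Phi^{-1}\begin{bmatrix}6&5\\5&6\end{bmatrix},
\]
so $\kappa=1/\eta$ and $\|K\|=1$. Since $B^{i\top}l^i=0$, the expert has $\alpha=0$.

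Obtain $\widehat\theta^{id}$ by changing the linear costs to $l^1-\epsilon e_1$ and $\epsilon e_2$, with $\epsilon\le\eta/3$. The gain $K$ and the covariances do not change. The new offset solves $\Phi\widehat\alpha=\frac\epsilon2[-1,1]^\top$. Hence the mean inputs are $v$ and $-v$, where $v=\kappa\epsilon/2\le1/6$, and the mean terminal state is $[-v,v]^\top$. It follows that
\[
\cJ^1(g,L)-\cJ^1(g,\widehat L)=3v-(5+\eta)v^2\ge\kappa\epsilon.
\]
All these games and equilibria satisfy \eqref{eq:xi} with $\xi=5$, while $\kappa\to\infty$ as $\eta\to0$. Thus the coefficient of $\epsilon$ cannot be bounded in terms of $N$, $T$, $\xi$ and the dimensions alone.

\subsection{Dependence on the horizon}\label{sec:horizon}

Let $T\ge2$ and $\xi\ge2$. Take $\mu_0=[1,1]^\top$, $A_t=\xi I$, $B_t^i=e_i$, $R_t^i=1$ and $l_t^i=0$. The only state costs are terminal:
\[
Q_T^i=2(e_j+\eta e_i)(e_j+\eta e_i)^\top,\qquad\{i,j\}=\{1,2\}.
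\]
The expert costs correspond to $\eta=0$, where each player cares only about the coordinate controlled by the other. The costs $\widehat\theta^{id}$ correspond to $0<|\eta|\le1/2$, and we may take $\epsilon=3|\eta|$. There are no affine terms, so we drop the constant coordinate.

At $\eta=0$, backward induction gives $K_t=0$, $\Phi_t=I$ and $P_t^i=p_te_je_j^\top$ with $p_t=2\xi^{2(T-t)}$. Assumption~\ref{ass:main} therefore holds with $\kappa=1$. Let a dot denote the derivative at $\eta=0$ along the equilibrium of $\widehat g$, and put $S=e_1e_2^\top+e_2e_1^\top$. Differentiating $G_t^i=0$ and \eqref{eq:P}, and using $e_i^\top P_{t+1}^i=0$, we get
\begin{align*}
\dot K_t^i&=\xi e_i^\top\dot P_{t+1}^i,\\
\dot P_t^i&=\xi^2\dot P_{t+1}^i-\xi\big(\dot K_t^\top P_{t+1}^i+P_{t+1}^i\dot K_t\big).
\end{align*}
Since $Se_je_j^\top+e_je_j^\top S=S$, induction gives $\dot K_t=\xi s_{t+1}S$ and $\dot P_t^i=s_tS$, where
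\[
s_T=2,\qquad s_t=\xi^2(1-p_{t+1})s_{t+1}.
\]
As $\xi^2(p_{t+1}-1)\ge\xi^{2(T-t)}$, we obtain $|s_0|\ge2\xi^{T(T+1)}$.

Evaluating the same policy with the expert costs removes the direct contribution of $\dot Q_T^i=2S$. The derivative of $P_t^i$ then becomes $(s_t-2\xi^{2(T-t)})S$. Since $\tr S=0$ and $\mu_0^\top S\mu_0=2$, formula \eqref{eq:J} shows that $\cJ^i(g,\widehat L)$ has derivative $2(s_0-2\xi^{2T})$. Its magnitude is at least $3\xi^{T(T+1)}$, because $\xi^{T(T+1)}\ge4\xi^{2T}$. For the appropriate sign of $\eta$,
\[
\lim_{\epsilon\to0}\frac{\cJ^i(g,L)-\cJ^i(g,\widehat L)}{\epsilon}\ge\xi^{T(T+1)}.
\]
Hence an exponent of order $T^2$ is necessary under Assumption~\ref{ass:main}, even with two players, two states and $\kappa=1$.

\section{Conclusion}

For unconstrained finite-horizon LQG games with bounded parameters and nonsingular stage equations, the transferability theorem of \cite{Ren2026} follows from a count of terms and the identity \eqref{eq:key}. The argument treats errors in the costs and in the dynamics together. It gives an explicit constant whose exponent has the best possible order in the horizon under Assumption~\ref{ass:main}. We did not optimize the numerical constants. Constrained games, in which the dual variables also move, are not covered here or by the original theorem.

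\begin{thebibliography}{99}

\bibitem{Kalman1964}
R.~E. Kalman, ``When is a linear control system optimal?'' \emph{Journal of Basic Engineering}, vol.~86, pp.~51--60, 1964.

\bibitem{Schlaginhaufen2024}
A.~Schlaginhaufen and M.~Kamgarpour, ``Towards the transferability of rewards recovered via regularized inverse reinforcement learning,'' arXiv:2406.01793, 2024.

\bibitem{Konstantinov1993}
M.~M. Konstantinov, P.~H. Petkov, and N.~D. Christov, ``Perturbation analysis of the discrete Riccati equation,'' \emph{Kybernetika}, vol.~29, no.~1, pp.~18--29, 1993.

\bibitem{Mania2019}
H.~Mania, S.~Tu, and B.~Recht, ``Certainty equivalence is efficient for linear quadratic control,'' in \emph{Advances in Neural Information Processing Systems}, 2019, arXiv:1902.07826.

\bibitem{Wang2026}
S.~Wang, W.~Sun, and A.~A. Malikopoulos, ``An online learning approach for two-player zero-sum linear quadratic games,'' arXiv:2604.02619, 2026.

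\bibitem{Liu2024}
X.~Liu, J.~Li, F.~Fotiadis, M.~O. Karabag, J.~Milzman, D.~Fridovich-Keil, and U.~Topcu, ``Approximate feedback Nash equilibria with sparse inter-agent dependencies,'' arXiv:2410.16441, 2024.

\bibitem{Ren2025}
K.~Ren and M.~Kamgarpour, ``Identifying time-varying costs in finite-horizon linear quadratic Gaussian games,'' arXiv:2511.14358, 2025.

\bibitem{Ren2026}
K.~Ren and M.~Kamgarpour, ``Inverse linear quadratic Gaussian games: Constrained setting and transferability,'' arXiv:2609.29321, 2026.

\bibitem{Fazel2018}
M.~Fazel, R.~Ge, S.~Kakade, and M.~Mesbahi, ``Global convergence of policy gradient methods for the linear quadratic regulator,'' in \emph{International Conference on Machine Learning}, 2018.

\bibitem{Hambly2023}
B.~Hambly, R.~Xu, and H.~Yang, ``Policy gradient methods find the Nash equilibrium in $N$-player general-sum linear-quadratic games,'' \emph{Journal of Machine Learning Research}, vol.~24, 2023.

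\bibitem{Basar1998}
T.~Ba\c{s}ar and G.~J. Olsder, \emph{Dynamic Noncooperative Game Theory}, 2nd~ed. SIAM, 1998.

\end{thebibliography}

\end{document}
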